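# Bounds on the Confidence of Selecting a Nash Equilibrium in Finite-Dimensional Classes of Well-Posed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Nekouei, Nair, Alpcan and Evans, players seek a Nash equilibrium (NE) by exchanging noisy messages with system nodes. Its complexity criterion asks that, in every game, the output be $\epsilon$-close to *one and the same* NE with probability $1-\delta$. If games have several equilibria, no number of iterations may suffice. We determine asymptotically the largest confidence $1-\delta$ that can be guaranteed. We assume Gaussian channels, partial-derivative feedback and one constraint involving all players. We consider compact classes of games, of dimension $D$, in which approximate equilibria are uniformly close to exact ones. Every confidence below $1/(\lfloor\log_2D\rfloor+2)$ is then attainable at every accuracy, whatever the numbers of players and equilibria. Conversely, we construct such a class with $n2^{n+2}$ players, dimension below $n2^{n+1}$ and only nondegenerate equilibria, whose complexity is infinite when $\epsilon\le1/2$ and $1-\delta>1/(n+1)$. The worst-case confidence is therefore $(1+o(1))/\log_2D$. The positive result rests on a selection theorem: $\lfloor\log_2D\rfloor+2$ continuous rules suffice to supply approximate equilibria throughout a compact $D$-dimensional class.

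## I. Introduction

### A. Motivation

Nekouei, Nair, Alpcan and Evans [1] measure the difficulty of a class of games by the least number $T$ of iterations for which some distributed algorithm achieves

$$\sup_{\text{games}}\ \inf_{x^\star\in \mathrm{NE}}\ \Pr\big(\|x_{T+1}-x^\star\|\ge\epsilon\big)\le\delta. \tag{1}$$

The infimum in (1) stands outside the probability. So it is not enough to end near some equilibrium. Each game must have a particular equilibrium that the algorithm reaches in a fraction $1-\delta$ of its runs. This is the natural requirement when a network should return to the same operating point after a restart.

The lower bounds of [1] use games with a unique NE, for which the distinction disappears. With several equilibria it matters. The law of the output depends continuously on the game, whereas the equilibria can be permuted as the game moves around a loop. This raises a question that comes before any question of rates: for which $\delta$ can (1) be met at all?

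### B. Related Work

Requiring a canonical output is known as pseudo-determinism [2] or, in learning theory, global stability [3]. The paper [4] relates global stability to list replicability, where the output must usually belong to a short list. In [5] it is shown that $D$ coin biases can be estimated with a list of size $D+1$ and no smaller; see also [6]. Borsuk–Ulam lower bounds on list sizes appear in [7]. Rounding the parameters of a game as in [5] gives confidence about $1/(D+1)$ in (1), which is the best general guarantee we know from earlier work. The lower bound of [5] concerns exactly repeated outputs and does not apply to (1).

Continuous random selections of equilibria are studied in [8]. The least number of continuous local solutions that cover a family of problems is its Schwarz genus [9], which entered complexity theory through [10]; see also [11]. Its classical dimension bound is again $D+1$.

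Our proofs borrow several ideas. Lemma 2 is a form of Dold's fixed point transfer [12], and transfers were used to remove obstructions by Özaydin [13]. It is known that a stable section yields a true section in the metastable range; see [14]. Our contribution here is an iteration in which each added rule doubles that range. Lemma 6 is an elementary substitute for the Sullivan conjecture [15], and homotopy fixed points of spaces of sparse probability measures are also studied in [16]. The cohomology computation in that lemma is familiar from mass partitions [17]. We convert maps into games by imitation, as in [18].

### C. Contributions

We work with Gaussian channels, partial-derivative feedback and a constraint that involves every player. Let $k_D=\lfloor\log_2D\rfloor+2$.

First, we show that $k_D$ continuous rules supply approximate equilibria for every compact class of dimension $D$. If approximate equilibria are uniformly close to exact ones, it follows that (1) is achievable for every $\epsilon>0$ and every $1-\delta<1/k_D$. For regular classes and noiseless uplinks, $O(\epsilon^{-2})$ iterations suffice.

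We next show that the logarithm and its leading constant are optimal when the number of players is unrestricted. The hard classes consist of smooth games with nondegenerate, well-separated equilibria.

Section II sets out the model, Section III states the results, Section IV proves them, and Section V concludes.

## II. System Model

### A. Game-theoretic Set-up

There are $N$ players. Player $i$ chooses $x^i\in\mathbb R$ and has utility $u_i:\mathbb R^N\to\mathbb R$. The joint action space $\mathcal S=\{x:g_p(x)\le0\text{ for all }p\}$ is nonempty and compact, and the finitely many functions $g_p$ are convex. A NE is a point of $\mathcal S$ at which no player gains by a unilateral move within $\mathcal S$.

The pseudo-gradient $F=(\partial u_i/\partial x^i)_{i\le N}$ is assumed continuous. Let $\Pi$ be the Euclidean projection onto $\mathcal S$. The *residual* of $x\in\mathcal S$ is

$$r_F(x)=\|x-\Pi(x+F(x))\|.$$

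If each $u_i$ is concave in $x^i$, every zero of $r_F$ is a NE [19]. We write $\|F\|_{\mathcal S}=\max_{x\in\mathcal S}\|F(x)\|$. Since $\Pi$ is nonexpansive, $|r_F-r_{F'}|\le\|F-F'\|_{\mathcal S}$.

For a class $\mathcal G$ of games on $\mathcal S$, let $\mathcal H\subset C(\mathcal S,\mathbb R^N)$ be the set of restrictions of its pseudo-gradients to $\mathcal S$.

**Definition 1.** The class $\mathcal G$ is *compact* if its pseudo-gradients obey a common polynomial growth bound and form a compact set under uniform convergence on bounded sets. Its *dimension* is the covering dimension of $\mathcal H$.

Covering dimension is at most Hausdorff dimension [20, Ch. VII]. Hence a class with a Lipschitz parametrization by $D$ real parameters has dimension at most $D$. Throughout, $D\ge1$.

**Definition 2.** The class is *well-posed* if for every $\epsilon>0$ there is $\eta>0$ such that, in every game of the class, $r_F(x)\le\eta$ implies that $x$ is within $\epsilon$ of a NE.

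**Definition 3.** A compact class is *regular* if each $u_i$ is concave in $x^i$, the set $\mathcal H$ is compact in the $C^1$ norm, and every zero of $r_F$ is an interior point of $\mathcal S$ at which the Jacobian $J_F$ is invertible.

**Remark 1.** In a regular class, points of small residual are uniformly close to zeros of $F$, so the class is well-posed. Indeed, suppose $F_l\to F$, $x_l\to x$ and $r_{F_l}(x_l)\to0$. Then $r_F(x)=0$, so $x$ is a nondegenerate interior zero of $F$. Hence $F_l$ has zeros converging to $x$. Compactness gives uniformity.

### B. Communication Model

We use the partial-derivative model of [1]. At time $t$ the players send $x_t\in\mathbb R^N$ to the system nodes. Player $i$ receives

$$\hat y_t^i=F_i(x_t+W_t^{\pi(i)})+V_t^i$$

from its utility node $\pi(i)$. For each constraint $p$ that its action affects, it also receives

$$\hat z_t^{i,p}=g_p(x_t+\tilde W_t^{\phi(p)})+V_t^{i,p}$$

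from the constraint node $\phi(p)$. The vectors $W,\tilde W$ are uplink noise, and the terms $V$ are downlink noise. An algorithm specifies $x_t^i$ as a measurable function of player $i$'s own past actions and receptions. It may depend on the class but not on the game.

### C. The Complexity Criterion

Let $T^\star_{\epsilon,\delta}(\mathcal G)$ be the least $T$ for which some algorithm satisfies (1) over $\mathcal G$, and let it be $\infty$ if there is none. The *confidence threshold* of $\mathcal G$ is

$$c(\mathcal G)=\sup\{1-\delta:\ T^\star_{\epsilon,\delta}(\mathcal G)<\infty\text{ for all }\epsilon>0\}.$$

### D. Modeling Assumptions

The following assumptions are in force throughout.

1. All scalar noise terms are independent, zero-mean and Gaussian, with known time-invariant variances. Downlink variances are positive. Uplink variances may be zero.
2. Some constraint function has polynomial growth and depends on every player's action.

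Assumption 2 can always be arranged by adding a redundant constraint $\sum_ix^i\le R$. That constraint says nothing about the utilities, but it gives the players a broadcast channel.

## III. Results and Discussions

### A. Continuous Selection Rules

**Theorem 1.** Let $\mathcal S\subset\mathbb R^N$ be nonempty, compact and convex. Let $\mathcal H\subset C(\mathcal S,\mathbb R^N)$ be compact with covering dimension at most $D$, and let $\eta>0$. Then there are open sets $O_1,\dots,O_{k_D}$ covering $\mathcal H$ and continuous maps $\xi_j:O_j\to\mathcal S$ such that

$$r_F(\xi_j(F))\le\eta\qquad\text{for all }F\in O_j.$$

*Proof:* See Subsection IV-A.

The number of rules does not depend on $N$, on $\eta$, or on the number of equilibria. For quadratic games, $F(x)=Ax+b$ with $(A,b)$ in a compact set, we have $D\le N^2+N$. So at most $2\log_2N+3$ rules are needed.

The theorem concerns arbitrary vector fields, so it also covers mixed strategies. For $m\times m$ bimatrix games with payoffs in $[0,1]$ we have $D\le2m^2$, and at most $2\log_2m+3$ rules are needed at any tolerance. Taking $F(x)=f(x)-x$ gives the corresponding statement for approximate fixed points of maps $f:\mathcal S\to\mathcal S$.

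### B. Attainable Confidence Levels

**Theorem 2.** Let $\mathcal G$ be a compact class of dimension at most $D$.

(i) For all $\epsilon,\eta,\rho>0$ there is a finite-horizon algorithm with the following property. Each game has a list of at most $k_D$ points of residual at most $\eta$. With probability at least $1-\rho$, the output is at distance less than $\epsilon$ from a point on that list.

(ii) If $\mathcal G$ is also well-posed, then $T^\star_{\epsilon,\delta}(\mathcal G)<\infty$ for all $\epsilon>0$ and $1-\delta<1/k_D$.

*Proof:* See Subsection IV-B.

Theorem 2 is an existence result, and we make no claim about the cost of computing the rules. For regular classes the number of iterations can be bounded.

**Corollary 1.** Let $\mathcal G$ be regular with dimension at most $D$, let the uplinks be noiseless, and let $1-\delta<1/k_D$. Then $T^\star_{\epsilon,\delta}(\mathcal G)=O(\epsilon^{-2})$ as $\epsilon\to0$. The constant depends on the class, the channels and $\delta$.

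*Proof:* See Subsection IV-C.

This is the order of the lower bound in [1, Corollary 2] for quadratic games with a unique NE.

### C. Unattainable Confidence Levels

Recall from [1] the class $\mathcal G_\gamma$ of games that have a NE and satisfy $\|J_F\|\ge\gamma$ on $\mathcal S$.

**Theorem 3.** For every $n\ge1$ and $\gamma>0$ there is a regular class $\mathcal R_n\subset\mathcal G_\gamma$ with $n2^{n+2}$ players and dimension less than $n2^{n+1}$. Its action space is a ball, each of its games has exactly $5^n$ equilibria, and

$$T^\star_{\epsilon,\delta}(\mathcal R_n)=\infty\qquad\text{whenever }\epsilon\le\tfrac12\text{ and }1-\delta>\tfrac1{n+1}.$$

*Proof:* See Subsection IV-D.

By Theorem 2(i) and Remark 1, the players can approach *some* NE of a game in $\mathcal R_n$ with probability arbitrarily close to one. So the obstruction lies entirely in choosing among the equilibria. The proof applies even if the players pool all their observations.

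Let $c_D$ be the infimum of $c(\mathcal G)$ over all compact well-posed classes of dimension at most $D$, with any number of players.

**Corollary 2.** For $D\ge2$,

$$\lfloor\log_2D-\log_2\log_2D\rfloor\ \le\ \frac1{c_D}\ \le\ \lfloor\log_2D\rfloor+2.$$

The same bounds hold if the infimum is restricted to regular classes.

*Proof:* The upper bound is Theorem 2(ii). Write the left-hand side as $n+1$. If $n\le0$, there is nothing to prove. Otherwise $n\le\log_2D$ and $2^{n+1}\le D/\log_2D$. So $n2^{n+1}\le D$, and Theorem 3 applies. ∎

## IV. Derivations of Results

### A. Proof of Theorem 1

We first replace $\mathcal H$ by a simplicial complex. We then construct a selection that is valid only after suspension. Finally, we use it to show that one extra rule extends a selection from the $d$-skeleton to the $(2d+1)$-skeleton.

A map is *$r$-connected* if it is bijective on $\pi_i$ for $i<r$ and surjective on $\pi_r$. A space is $(-1)$-connected if it is nonempty. We use three standard facts.

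- **(T1)** The join $X*Y$ of a $p$-connected and a $q$-connected finite complex is $(p+q+2)$-connected [21, Sec. 4.4].
- **(T2)** If $X$ is a $d$-connected based CW complex with $d\ge0$, the suspension map $X\to\Omega^m\Sigma^mX$ is $(2d+1)$-connected for every $m\ge1$. This is Freudenthal's theorem [22, Ch. 11].
- **(T3)** Let $e:X\to Z$ be $r$-connected and let $\Delta$ be a simplex of dimension at most $r$. Suppose we are given $q:\Delta\to Z$, a map $s:\partial\Delta\to X$, and a homotopy from $q|_{\partial\Delta}$ to $e\circ s$. Then $s$ and the homotopy extend over $\Delta$, giving a homotopy from $q$ to $e\circ s$ [22, Ch. 9–10].

#### 1) Reduction to a finite complex

Put $\alpha=\eta/3$. Cover $\mathcal H$ by finitely many nonempty open sets of diameter at most $\alpha$, with no point in more than $D+1$ of them. The nerve $B$ of this cover has dimension at most $D$, and a partition of unity gives a continuous map $\nu:\mathcal H\to B$.

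Choose an element $F_v$ in the set corresponding to each vertex $v$. For $b\in B$ with barycentric coordinates $b_v$, put $F_b=\sum_vb_vF_v$. Then $\|F_{\nu(F)}-F\|_{\mathcal S}\le\alpha$.

For $y\in\mathbb R^N$ define

$$f_b(y)=\Pi\big(\Pi y+F_b(\Pi y)\big),\qquad G_b(y)=y-f_b(y).$$

Since $f_b(y)\in\mathcal S$ and $\Pi$ is nonexpansive,

$$r_{F_b}(\Pi y)=\|\Pi y-f_b(y)\|\le\|G_b(y)\|. \tag{2}$$

The map $G$ is uniformly continuous on $B\times\mathbb R^N$. Subdivide $B$, and take a locally finite triangulation of $\mathbb R^N$, so that $G$ varies by at most $\alpha$ on each product of two simplices.

For a closed simplex $\Delta$ of $B$, let $E(\Delta)$ be the union of the closed simplices $\Delta'\subset\mathbb R^N$ such that $\|G\|\le\alpha$ somewhere on $\Delta\times\Delta'$. This is a finite complex because $f_b$ is bounded. It is nonempty by Brouwer's theorem, and it increases with $\Delta$. For $b\in\Delta$,

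$$\{y:\|G_b(y)\|\le\alpha\}\ \subset\ E(\Delta)\ \subset\ \{y:\|G_b(y)\|\le2\alpha\}. \tag{3}$$

Let $E=\bigcup_\Delta E(\Delta)$. Given subspaces $X(\Delta)\subset X$ that increase with $\Delta$, we call a map from a subcomplex of $B$ to $X$ *carried* if it sends each of its simplices $\Delta$ into $X(\Delta)$.

#### 2) A stable selection

For a nonempty finite complex $X$, let $SX$ be its unreduced suspension. Its points are $[x,\lambda]$ with $\lambda\in[0,1]$, and its poles are $\mathbf 0$ and $\mathbf 1$. We take $\mathbf 0$ as base point. Let $S^N=\mathbb R^N\cup\{\infty\}$ be based at $\infty$.

Define $P(X)$ as the space of maps $h:S^N\times[0,1]\to S^N\wedge SX$ with

$$h(\infty,\lambda)=*,\qquad h(y,0)=*,\qquad h(y,1)=y\wedge\mathbf 1.$$

If $X'$ is a subcomplex of $X$, then $P(X')$ is a subspace of $P(X)$. The map

$$e:X\to P(X),\qquad e(x)(y,\lambda)=y\wedge[x,\lambda],$$

commutes with these inclusions.

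**Lemma 1.** If $X$ is $d$-connected with $d\ge0$, then $e$ is $(2d+1)$-connected.

*Proof:* The space $P(X)$ consists of the paths between two specified points of $\Omega^N(S^N\wedge SX)$. Fix a vertex $x_0\in X$. Collapsing the arc $\{[x_0,\lambda]\}$ is a based homotopy equivalence from $SX$ to the reduced suspension $\Sigma X$, and it sends both poles to the base point. It therefore induces a weak equivalence $P(X)\to\Omega^{N+1}\Sigma^{N+1}X$. The composite of this map with $e$ is the suspension map, so (T2) applies. ∎

**Lemma 2.** There is a map $q:B\to P(E)$ carried by the spaces $P(E(\Delta))$.

*Proof:* For $u\in[0,1]$ define $\kappa_u:S^N\to S^N$ by

$$\kappa_u(y)=\frac{y}{1-u\|y\|/\alpha}\quad\text{if }y\in\mathbb R^N\text{ and }u\|y\|<\alpha,$$

and $\kappa_u(y)=\infty$ otherwise. This is jointly continuous in $(u,y)$, and $\kappa_0$ is the identity. Set

$$q_b(y,\lambda)=\begin{cases}\kappa_1(G_b(y))\wedge[y,2\lambda],&0\le\lambda\le\frac12,\\[2pt] \kappa_u\big(y-uf_b(y)\big)\wedge\mathbf 1,\quad u=2-2\lambda,&\frac12\le\lambda\le1.\end{cases}$$

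The first expression is read as the base point when $\|G_b(y)\|\ge\alpha$. On the closed set where $\|G_b(y)\|\le\alpha$, (3) gives $y\in E$, so the expression is defined and continuous there. It equals the base point when $\|G_b(y)\|=\alpha$.

The two expressions agree at $\lambda=1/2$. Both extend continuously to $y=\infty$, because $f_b$ is uniformly bounded. The values at $\lambda=0$ and $\lambda=1$ are as required. Finally, (3) shows that $q_b\in P(E(\Delta))$ when $b\in\Delta$. ∎

#### 3) Doubling the skeleton

Write $B^{(d)}$ for the $d$-skeleton of $B$, and $E^{*k}$ for the $k$-fold join of $E$.

**Lemma 3.** For every $k\ge1$ there is a map $B^{(2^{k-1}-1)}\to E^{*k}$ carried by the spaces $E(\Delta)^{*k}$.

*Proof:* For $k=1$, choose a point of $E(v)$ for each vertex $v$.

Suppose that $s:B^{(d)}\to E^{*k}$ is carried, where $d=2^{k-1}-1$. Put

$$X=B^{(d)}*E,\qquad X(\Delta)=\Delta^{(d)}*E(\Delta).$$

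The $d$-skeleton of a simplex is $(d-1)$-connected, and $E(\Delta)$ is nonempty. By (T1), $X(\Delta)$ is $d$-connected. By Lemma 1, each map $e:X(\Delta)\to P(X(\Delta))$ is $(2d+1)$-connected. Since $E(\Delta)\subset X(\Delta)$, Lemma 2 gives a map $q:B\to P(X)$ carried by the spaces $P(X(\Delta))$.

We construct a carried map $s':B^{(2d+1)}\to X$, together with a carried homotopy from $q$ to $e\circ s'$. We proceed one simplex at a time, in order of dimension. When we reach $\Delta$, the data already defined on $\partial\Delta$ take values in $X(\Delta)$ and $P(X(\Delta))$. As $\dim\Delta\le2d+1$, (T3) extends them over $\Delta$ within these spaces.

The map $s*\mathrm{id}:X\to E^{*k}*E=E^{*(k+1)}$ sends $X(\Delta)$ into $E(\Delta)^{*(k+1)}$. Hence $(s*\mathrm{id})\circ s'$ is a carried map on $B^{(2d+1)}$, and $2d+1=2^k-1$. ∎

For $k=k_D$ we have $2^{k-1}-1\ge D$, so Lemma 3 gives a carried map on all of $B$. Write it in join coordinates as

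$$b\mapsto\lambda_1(b)y_1(b)\oplus\dots\oplus\lambda_k(b)y_k(b).$$

The weights $\lambda_j$ are continuous and sum to one, and $y_j$ is continuous where $\lambda_j>0$. Define

$$O_j=\{F:\lambda_j(\nu(F))>0\},\qquad \xi_j(F)=\Pi y_j(\nu(F)).$$

By (2) and (3), the point $\xi_j(F)$ has residual at most $2\alpha$ for $F_{\nu(F)}$. Its residual for $F$ is therefore at most $3\alpha=\eta$. ∎

### B. Proof of Theorem 2

We first show that the players can agree on an estimate of the game.

**Lemma 4.** Let $\mathcal G$ be compact and let $\beta,\rho>0$. There is a finite-horizon protocol in which each player selects an element of a fixed finite subset of $\mathcal H$. With probability at least $1-\rho$, all players select the same $\hat F$, and $\|\hat F-F\|_{\mathcal S}\le\beta$.

*Proof:* Let $\mu_F(x)$ be the mean of $(\hat y^i_t)_i$ when $x_t=x$. By dominated convergence, it is continuous in the pseudo-gradient $F$. Gaussian smoothing is injective on continuous functions of polynomial growth, since it multiplies the Fourier transform by a smooth function with no zeros. So $\mu_F$ determines $F$.

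The pairs of pseudo-gradients with $\|F-F'\|_{\mathcal S}\ge\beta$ form a compact set. Hence there are a finite set $X\subset\mathbb R^N$ and $\beta'>0$ such that every such pair satisfies

$$\max_{x\in X}\|\mu_F(x)-\mu_{F'}(x)\|>2\beta'. \tag{4}$$

Let $g_p$ be the constraint in Assumption 2. By the same injectivity, its smoothing depends on every coordinate. So for each $i$ there are two profiles, differing only in coordinate $i$, at which the messages $\hat z^{\cdot,p}$ have different means. All players receive these messages. By repeating one of the two profiles on a fixed schedule, player $i$ can broadcast a bit with arbitrarily small error probability.

The players now play each $x\in X$ many times. Each player averages its receptions, rounds the averages to a fixed finite grid and broadcasts them. The means and variances involved are bounded over the class. With enough repetitions and a fine enough grid, all players therefore hold the same table with probability at least $1-\rho$, and this table is within $\beta'$ of $\mu_F$ on $X$.

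For each of the finitely many possible tables, fix in advance a pseudo-gradient $\hat F$ of the class whose means are within $\beta'$ of it on $X$. If there is none, choose $\hat F$ arbitrarily. On the event above such an $\hat F$ exists, and (4) gives $\|\hat F-F\|_{\mathcal S}<\beta$. ∎

To prove (i), take $O_j$ and $\xi_j$ from Theorem 1, and choose compact sets $C_j\subset O_j$ that still cover $\mathcal H$. By compactness there is $\beta>0$ such that, for $F\in\mathcal H$,

$$\hat F\in C_j,\ \ \|F-\hat F\|_{\mathcal S}\le\beta\quad\Longrightarrow\quad F\in O_j,\ \ \|\xi_j(F)-\xi_j(\hat F)\|<\epsilon.$$

The players run the protocol of Lemma 4. Each takes the least $j$ with $\hat F\in C_j$ and outputs its own coordinate of $\xi_j(\hat F)$. With probability at least $1-\rho$, the output is at distance less than $\epsilon$ from the list $\{\xi_j(F):F\in O_j\}$. This proves (i).

For (ii), choose $\eta$ so that points of residual at most $\eta$ are within $\epsilon/2$ of a NE. Apply (i) with accuracy $\epsilon/2$, and replace each listed point by such a NE. One of these equilibria is at distance less than $\epsilon$ from the output with probability at least $(1-\rho)/k_D$. For small $\rho$ this is at least $1-\delta$. ∎

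### C. Proof of Corollary 1

The pairs $(F,x^\star)$ with $r_F(x^\star)=0$ form a compact set. So the points $x^\star$ stay away from $\partial\mathcal S$, and $\|J_F(x^\star)^{-1}\|\le C/2$ for some $C$.

On the $C^1$-compact set $\mathcal H$, the uniform and $C^1$ topologies agree. We can therefore choose $r_0,\beta_0>0$ with two properties:

- The ball of radius $r_0$ about each $x^\star$ lies in $\mathcal S$.
- If $\|F-F'\|_{\mathcal S}\le\beta_0$ and $\|x-x'\|\le2r_0$, then $\|J_F(x)-J_{F'}(x')\|\le1/(4C)$.

Run the algorithm of Subsection IV-B with $\beta\le\beta_0$ and sufficiently small fixed tolerances. Its horizon does not depend on $\epsilon$. By Remark 1, with probability at least $1-\rho$ the players obtain a common $\hat F$ and a common point $z_0$ within $r_0$ of a zero $x^\star$ of $F$. This zero belongs to a list of at most $k_D$ zeros determined by $F$.

The matrix $Q=J_{\hat F}(z_0)^{-1}$ then has norm at most $C$. Also $\|I-QJ_F(x)\|\le1/4$ on the ball of radius $r_0$ about $x^\star$.

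Let $L=\lceil\log_2(2r_0/\epsilon)\rceil$. In stage $l=1,\dots,L$, the players play $z_{l-1}$ for $O(4^l(L-l+1))$ iterations. Each broadcasts its average using $O(l)$ bits, with every bit repeated $O(L)$ times. By Gaussian tail bounds, except with probability $\rho2^{-(L-l+1)}$ they obtain a common vector $v_l$ with

$$\|v_l-F(z_{l-1})\|\le r_02^{-l}/(2C).$$

They set $z_l=z_{l-1}-Qv_l$. By induction,

$$\|z_l-x^\star\|\le\tfrac14r_02^{-(l-1)}+\tfrac12r_02^{-l}=r_02^{-l}.$$

Thus $\|z_L-x^\star\|<\epsilon$ after $O(4^L)=O(\epsilon^{-2})$ iterations. One listed zero is reached with probability at least $(1-2\rho)/k_D$, which is at least $1-\delta$ for small $\rho$. ∎

### D. Proof of Theorem 3

We construct games whose equilibria are permuted by certain sign changes of the parameters. A successful algorithm would give a continuous probability vector supported on at most $n$ equilibria. A Borsuk–Ulam argument then finds a game at which the support has at least $n+1$ elements.

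#### 1) The class of games

For $\theta\in[0,1]$ and $\zeta\in\mathbb C$, let

$$\varphi_\theta(\zeta)=\zeta-\frac{(\zeta^3-e^{\mathrm i\pi\theta})(\bar\zeta^2+4)}{1+|\zeta|^4}=\frac{\zeta-4\zeta^3+e^{\mathrm i\pi\theta}(\bar\zeta^2+4)}{1+|\zeta|^4}.$$

This map is smooth, and $|\varphi_\theta|\le10$. Its fixed points are

$$\zeta_a(\theta)=e^{\mathrm i\pi(\theta+2a)/3}\quad(a=0,1,2),\qquad\zeta_3=2\mathrm i,\qquad\zeta_4=-2\mathrm i.$$

They are at mutual distance at least $1$. At each of them, the derivative of $\zeta-\varphi_\theta(\zeta)$ is a nonzero complex multiple of either the identity or conjugation, so it is invertible.

For $\theta\in\{0,1\}$, the map $\varphi_\theta$ commutes with conjugation. Conjugation then permutes the labels of the fixed points by

$$\tau_0=(1\,2)(3\,4)\quad\text{at }\theta=0,\qquad\tau_1=(0\,2)(3\,4)\quad\text{at }\theta=1.$$

For $l=1,\dots,n$ put $d_l=n2^l$. For $s_l\in S^{d_l}$, define the isometric embedding

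$$\iota_{s_l}:\mathbb C\to\mathbb R\times\mathbb R^{d_l+1},\qquad\iota_{s_l}(\zeta)=(\operatorname{Re}\zeta,\ (\operatorname{Im}\zeta)s_l).$$

Let $\mathbb S=\prod_lS^{d_l}$ and $m=\sum_l(d_l+2)=n2^{n+1}$. For $(\theta,s)\in[0,1]^n\times\mathbb S$, define $f=f_{\theta,s}:\mathbb R^m\to\mathbb R^m$ to act on block $l$ by $\iota_{s_l}\circ\varphi_{\theta_l}\circ\iota_{s_l}^\top$. Then $\|f\|\le10\sqrt n$, and the fixed points of $f$ are

$$v_a(\theta,s)=\big(\iota_{s_l}\zeta_{a_l}(\theta_l)\big)_{l\le n},\qquad a\in\{0,\dots,4\}^n.$$

At these points $I-J_f$ is invertible. Indeed, it is invertible on each embedded plane and is the identity on the orthogonal complement of the planes.

The game has $N=2m$ players with joint action $x=(v,v')$, and the single constraint $\|x\|^2\le225n$. The players controlling $v^i$ and $v'^i$ have utilities

$$-\tfrac\gamma2(v^i-v'^i)^2\qquad\text{and}\qquad-\tfrac\gamma2\big(v'^i-f^i(v)\big)^2,$$

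respectively.

Given the other actions, each player's feasible set is an interval symmetric about zero. So every NE satisfies $|v^i|\le|v'^i|\le|f^i(v)|$, which gives $\|x\|^2\le200n$. Every NE is therefore interior and satisfies $v=v'=f(v)$. The equilibria are exactly the $5^n$ points $x_a^\star=(v_a,v_a)$, and their mutual distances are at least $\sqrt2$.

The Jacobian of the pseudo-gradient is

$$J_F=\gamma\begin{pmatrix}-I&I\\J_f&-I\end{pmatrix}.$$

It has norm at least $\gamma$ everywhere, and its determinant is $\gamma^N\det(I-J_f)$. The pseudo-gradients have uniformly linear growth. They depend smoothly on a parameter in a compact manifold of dimension

$$n+\sum_ld_l=n(2^{n+1}-1).$$

These games thus form a regular class $\mathcal R_n\subset\mathcal G_\gamma$ of dimension less than $n2^{n+1}$.

#### 2) From an algorithm to sparse weights

Let $\Gamma=\{\pm1\}^n$ act on $\mathbb S$ by changing the signs of the factors, and let $\omega^{(l)}$ change the sign of $s_l$ only. Write $\tau_0^{(l)}$ and $\tau_1^{(l)}$ for $\tau_0$ and $\tau_1$ acting on the $l$th entry of a label $a$.

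**Lemma 5.** Suppose $T^\star_{\epsilon,\delta}(\mathcal R_n)<\infty$ for some $\epsilon\le1/2$ and $1-\delta>1/(n+1)$. Then there is a continuous probability vector $w(\theta,s)=(w_a(\theta,s))_a$, with at most $n$ nonzero entries, such that

$$w_a(\theta,\omega^{(l)}s)=w_{\tau^{(l)}_{\theta_l}a}(\theta,s)\qquad\text{whenever }\theta_l\in\{0,1\}. \tag{5}$$

*Proof:* Take an algorithm satisfying (1) with horizon $T$. Given the uplink noise, the density of the sequence of all downlink messages is a product of Gaussian densities. At a fixed message sequence the actions are fixed, so this density is continuous in $(\theta,s)$. By Scheffé's lemma and dominated convergence, the law of $x_{T+1}$ is continuous in $(\theta,s)$ in total variation.

Let $h:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,0.5]$ and to $0$ on $[0.7,\infty)$. The functions

$$p_a(\theta,s)=\mathsf E\,h\big(\|x_{T+1}-x_a^\star(\theta,s)\|\big)$$

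are continuous. Since the equilibria are at least $\sqrt2$ apart, $\sum_ap_a\le1$. By (1), $\max_ap_a>1/(n+1)$. So at least one and at most $n$ of the numbers $\max\{p_a-1/(n+1),0\}$ are positive. Normalize these numbers to obtain $w$.

If $\theta_l\in\{0,1\}$, replacing $s_l$ by $-s_l$ leaves the game unchanged, because $\iota_{-s_l}(\zeta)=\iota_{s_l}(\bar\zeta)$ and $\varphi_{\theta_l}$ commutes with conjugation. The replacement relabels the equilibria by $\tau^{(l)}_{\theta_l}$, which gives (5). ∎

#### 3) A Borsuk–Ulam lemma

**Lemma 6.** Let $z:[0,1]^n\times\mathbb S\to\mathbb R^{2n}$ and $\Psi:[0,1]^n\times\mathbb S\to[0,1]^n$ be continuous, with $\Psi(\theta,\omega s)=\Psi(\theta,s)$ for all $\omega\in\Gamma$. Then there is $(\theta,s)$ such that

$$\Psi(\theta,s)=\theta,\qquad z(\theta,\omega s)=z(\theta,s)\quad\text{for all }\omega\in\Gamma.$$

*Proof:* Extend both maps to $\theta\in K=[-1,2]^n$ by projecting $\theta$ onto $[0,1]^n$. For nonempty $A\subset\{1,\dots,n\}$, put $\chi_A(\omega)=\prod_{l\in A}\omega_l$ and

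$$z_A(\theta,s)=\sum_{\omega\in\Gamma}\chi_A(\omega)z(\theta,\omega s).$$

Then $z_A(\theta,\omega s)=\chi_A(\omega)z_A(\theta,s)$. So for each $\theta$, the family $(z_A)_A$ is a section of a vector bundle $\mathcal V$ over $\mathbb S/\Gamma=\prod_l\mathbb{RP}^{d_l}$. This bundle is the sum, over $A$, of $2n$ copies of the line bundle associated with $\chi_A$.

The mod 2 cohomology ring of the base is $\mathbb F_2[\beta_1,\dots,\beta_n]/(\beta_l^{d_l+1}:l\le n)$. The top Stiefel–Whitney class of $\mathcal V$ is

$$\prod_{A\ne\emptyset}\Big(\sum_{l\in A}\beta_l\Big)^{2n}.$$

Order monomials lexicographically with $\beta_n>\dots>\beta_1$. Exactly $2^{l-1}$ sets $A$ have largest element $l$. So the leading monomial of this polynomial is $\prod_l\beta_l^{n2^l}=\prod_l\beta_l^{d_l}$, with coefficient one. The class is therefore nonzero.

Now consider the section $(\theta-\Psi,(z_A)_A)$ of $\mathbb R^n\oplus\mathcal V$ over $K\times\mathbb S/\Gamma$. Over $\partial K$, the straight-line homotopy from this section to $(\theta,0)$ has no zero, because $\lambda\Psi\in[0,1]^n$ for $\lambda\in[0,1]$.

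The relative mod 2 Euler class of the section is thus the cross product of the generator of $H^n(K,\partial K;\mathbb F_2)$ with the class above. This product is nonzero, so the section vanishes somewhere. At a zero we have $\theta=\Psi(\theta,s)\in[0,1]^n$. Moreover, all nontrivial Fourier coefficients of $\omega\mapsto z(\theta,\omega s)$ vanish there, so this function is constant. ∎

#### 4) Counting the support

Suppose that the theorem fails, and take $w$ from Lemma 5. Choose distinct real numbers $\lambda_a$, one for each label, and put

$$z(\theta,s)=\Big(\sum_aw_a(\theta,s)\lambda_a^{\,j}\Big)_{j=0}^{2n-1}.$$

Any $2n$ columns of this Vandermonde matrix are independent. So $z$ determines $w$ among vectors with at most $n$ nonzero entries.

Choose $b_1,\dots,b_n\in(1/2,1)$ such that $1,b_1,\dots,b_n$ are linearly independent over $\mathbb Q$. Define

$$M_l(\theta,s)=\sum_{a:\,a_l=0}w_a(\theta,s),$$

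and let $\bar M_l(\theta,s)$ be its average over the $\Gamma$-orbit of $s$. Let $\Psi_l$ be the projection of $\theta_l+\bar M_l-b_l$ onto $[0,1]$.

Fix a point $(\theta,s)$ given by Lemma 6. There $w(\theta,\omega s)=w(\theta,s)$ for every $\omega$, so $\bar M_l=M_l$. By (5), the vector $w=w(\theta,s)$ is invariant under $\tau^{(l)}_{\theta_l}$ whenever $\theta_l\in\{0,1\}$.

If $M_l>b_l$, the equation $\Psi_l=\theta_l$ forces $\theta_l=1$. But $\tau_1$ exchanges the labels $0$ and $2$, so $M_l\le1/2$, a contradiction. Hence $M_l\le b_l$ for all $l$.

Let $I=\{l:M_l<b_l\}$. For $l\in I$, the same equation forces $\theta_l=0$. So $w$ is invariant under the group generated by $\tau_0^{(l)}$, $l\in I$. Split the support of $w$ into orbits of this group, and let $q$ be their number.

The only label fixed by $\tau_0$ is $0$. So the $j$th orbit has $2^{h_j}$ elements, where $h_j$ counts the indices $l\in I$ at which its members have $a_l\ne0$. For each $l\in I$ we have $M_l<1$, so some orbit has $a_l\neq0$. Therefore

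$$\sum_{j=1}^qh_j\ge|I|.$$

For $l\notin I$, the entry $a_l$ is constant on each orbit, so $b_l=M_l$ is a sum of orbit masses. The sum of all orbit masses is $1$. Their rational span thus contains $n-|I|+1$ independent numbers, and $q\ge n-|I|+1$. It follows that

$$|\operatorname{supp}w|=\sum_{j=1}^q2^{h_j}\ge\sum_{j=1}^q(1+h_j)\ge(n-|I|+1)+|I|=n+1.$$

This contradicts Lemma 5. ∎

## V. Conclusion

For games with several equilibria, the complexity criterion of [1] can be met only up to a confidence threshold. Under Gaussian channels, partial-derivative feedback and a constraint involving all players, the worst threshold among compact well-posed classes of dimension $D$ is $(1+o(1))/\log_2D$. Our bounds on its reciprocal differ by at most $\log_2\log_2D+3$. We have not determined its exact value, or whether the selection rules can be computed efficiently.
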